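# On multichannel detection of signals with few unknown shapes

Claude

*Autonomous unpublished manuscript*

*Key words:* multichannel signal detection, minimax hypothesis testing, repeated signals, sharp asymptotics. *MSC:* 62G10, 62G20.

## Abstract

Each of $n$ channels is observed in white Gaussian noise of level $\varepsilon$. Under the alternative, at least $k$ channels carry signals from a Sobolev ellipsoid, each of norm at least $r$. Ingster and Lepski found the critical order of $r$ for unrelated signals. We suppose that the signals have at most $J$ different shapes, all unknown, and ask:

(1) By how much can their rates be improved?

(2) How many shapes are needed before no improvement is possible?

We find the minimax rate for all $1\le J\le k\le n$ and all $\varepsilon$ for which this rate tends to zero. For $k=n^\delta$, $0<\delta<1$, and small noise, the Ingster–Lepski rate stays optimal exactly when $J$ is at least of order $k$ (if $\delta<1/2$) or $n/(k\log n)$ (if $\delta>1/2$). We also find the exact constant in three zones, defined by growth conditions on $k$, $J$ and $\varepsilon$.

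## 1 Statement of the problem

### 1.1 Model

A system with many channels often listens to few sources, so that one waveform arrives in several channels. This paper determines how much such repetition helps when neither the waveforms nor the channels are known. Limits are taken as $n\to\infty$, and $k,J,\varepsilon,r$ may depend on $n$.

We observe
$$dX_i(t)=f_i(t)\,dt+\varepsilon\,dW_i(t),\qquad t\in(0,1),\quad i=1,\dots,n,$$
with independent Wiener processes $W_i$. Fix an orthonormal basis $\{\phi_j\}_{j\ge1}$ of $L_2(0,1)$ and $\sigma>0$, and set
$$F(r)=\Big\{f:\ \|f\|_2\ge r,\ \ \sum_j j^{2\sigma}(f,\phi_j)^2\le1\Big\}.\tag{1}$$
Channel $i$ is *active* if $f_i\neq0$. Its *shape* is then $f_i/\|f_i\|_2$, so $f$ and $-f$ have different shapes.

Let $1\le J\le k\le n$. The null hypothesis is $f_1=\dots=f_n=0$. The alternative $F^n_{k,J}(r)$ consists of the collections in which at least $k$ channels are active, all nonzero signals belong to $F(r)$, and at most $J$ different shapes occur. Under the alternative some shape occurs in at least
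$$s=\lceil k/J\rceil$$
channels. Let $\gamma_n(r)$ be the infimum, over all tests, of the type I error plus the maximal type II error. It is nonincreasing in $r$.

The statistics $x_{ij}=\varepsilon^{-1}\int\phi_j\,dX_i$ are independent $N(\theta_{ij},1)$, where $\theta_{ij}=(f_i,\phi_j)/\varepsilon$. We write $\mathbf x_i=(x_{ij})_j$, $\theta_i=(\theta_{ij})_j$ and, for a set $S$ of channels,
$$\mathbf x_S=(x_{Sj})_j=|S|^{-1/2}\sum_{i\in S}\mathbf x_i .$$

### 1.2 Known results

For one known shape and $k=n^{\delta+o(1)}$, $\delta<1/2$, Ingster [11] found the threshold $\varepsilon\varphi(\delta)\sqrt{\log n}$, where
$$\varphi(\delta)=\begin{cases}\sqrt2\,(1-\sqrt\delta),&0\le\delta\le1/4,\\ \sqrt{1-2\delta},&1/4<\delta<1/2.\end{cases}$$
For unknown, unrelated shapes the rate is
$$r^{\rm inc}=(\varepsilon^4\ell)^{\sigma/(4\sigma+1)}+\varepsilon\sqrt\ell,\qquad \ell=\log(1+n/k^2).\tag{2}$$
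Ingster and Lepski [12] proved this for $n=O(k^2)$ and for $\delta<1/2$. Kotekal and Gao [14] covered all $k$, with separation in total energy. Gayraud and Ingster [10] found the exact constant for $\delta<1/2$ and small noise. All these tests are *incoherent*: they combine energies computed separately in each channel. The lower bounds draw a new shape for every active channel, so they do not apply when $J<k$.

Some finite-dimensional relatives of our problem have been studied. Laurent, Marteau and Maugis-Rabusseau [15] treat one unknown vector of bounded norm, and leave the sparse case open. The sparse spiked covariance model [3, 5] corresponds to two opposite random shapes. The clustering model of [2] has all channels active.

The competition between sums and scans is familiar from submatrix detection. Butucea and Ingster [4] give sharp constants there, and Knight and Chhor [13] give nonasymptotic rates. Collections of blocks are treated in [6] and by Zheng and Wang [17], who obtain general rates and the limiting risk for subpolynomially many small blocks. In those models the entries of a block are positive or have unrestricted signs. Here they follow an unknown pattern shared by the rows.

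We know of no earlier result giving the rate for general $J$, or the constants of Section 3.

## 2 Rates of testing

### 2.1 Arbitrary number of shapes

Besides (2), introduce
$$r^{\rm sum}=\Big(\frac{\varepsilon^4n^2}{k^4}\Big)^{\frac{\sigma}{4\sigma+1}},\qquad
r^{\rm scan}=\Big(\frac{\varepsilon^4\log(1+n/s)}{s}\Big)^{\frac{\sigma}{4\sigma+1}}+\varepsilon\sqrt{\log\Big(2+\frac{n\varepsilon^{-1/\sigma}}{s^2}\Big)},$$
$$r^*=\begin{cases}\min(r^{\rm scan},r^{\rm sum}),&J=1,\\ \min(r^{\rm scan},r^{\rm inc}),&J\ge2.\end{cases}\tag{3}$$

**Theorem 1.** *Let $1\le J\le k\le n$ and $r^*\to0$.*

(1) *If $r/r^*\to0$, then $\gamma_n(r)\to1$.*

(2) *If $r/r^*\to\infty$, then $\gamma_n(r)\to0$. This is achieved by the tests of Section 4.2, applied to $m\asymp(r^*)^{-1/\sigma}$ coefficients per channel.*

*The same holds if (1) is replaced by the sets $\{\|f\|_p\ge r,\ \|f\|_{\sigma,q}\le1\}$, $1\le p\le2$, $q\ge p$, of [12].*

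The theorem rests on a nonasymptotic statement. Consider independent $\mathbf x_i\sim N(\theta_i,I_m)$. Under the alternative, at least $k$ of the $\theta_i$ are nonzero, these have at most $J$ directions $\theta_i/|\theta_i|$, and each has $|\theta_i|^2\ge\rho$. Set
$$R^{\rm inc}=\sqrt{m\ell}+\ell,\qquad R^{\rm sum}=\frac{n\sqrt m}{k^2},\qquad R^{\rm scan}=\sqrt{\frac{m\log(1+n/s)}{s}}+\log\Big(2+\frac{mn}{s^2}\Big),$$
and define $R=R(m)$ from these as in (3).

**Proposition 1.** *For each $\alpha\in(0,1)$ there are $c_\alpha,C_\alpha>0$ with the following property. For all $m\ge1$ and $1\le J\le k\le n$, the minimax sum of errors is at least $1-\alpha$ if $\rho\le c_\alpha R$, and at most $\alpha$ if $\rho\ge C_\alpha R$. The lower bound uses only signals with coordinates $\pm\sqrt{\rho/m}$.*

The quantity $R^{\rm sum}$ corresponds to the rate in [15], and the first term of $R^{\rm scan}$ with $s=k$ to the rate in [3, 5]. For $J=1$ the proposition includes the sparse case left open in [15], with a deterministic number of signals in place of a binomial one.

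### 2.2 When the rate (2) can be improved

**Corollary 1.** *Let $k=n^{\delta+o(1)}$, $0<\delta<1$, and $\varepsilon^2k^{2\sigma}(\log n)^{2\sigma+1}\le1$. Then $r^*\asymp(\varepsilon^4z)^{\sigma/(4\sigma+1)}$, where*
$$z=\min\Big(\frac{\log n}{k},\frac{n^2}{k^4}\Big)\ \text{ for }J=1,\qquad z=\min\Big(\frac{J\log n}{k},\ \ell\Big)\ \text{ for }J\ge2 .$$
*For $\delta<1/2$, one has $r^*\asymp r^{\rm inc}$ if and only if $k=O(J)$. For $\delta>1/2$, this holds if and only if $n/(k\log n)=O(J)$.*

Thus the change of regime at $k=n^{1/2}$ in [12] depends on having many shapes. Up to logarithms, it takes place at $k=n^{2/3}$ for one shape and at $k=n/J$ for $2\le J\le\sqrt n$.

The gain does not require knowledge of $k$, $J$ or $\sigma$.

**Corollary 2.** *Let $n^{-A}\le\varepsilon\le n^{-1/A}$ for a fixed $A>1$, and fix $0<\sigma_0<\sigma_1$. There are tests whose errors tend to zero uniformly over $1\le J\le k\le n$, $\sigma\in[\sigma_0,\sigma_1]$ and $r\ge K_nr^{\rm scan}$, for any $K_n\to\infty$.*

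## 3 Sharp asymptotics

In this section the signal set is (1) and $k=n^{\delta+o(1)}$. Set
$$a^2(r)=(2\sigma+1)(4\sigma+1)^{-1-1/(2\sigma)}\,\varepsilon^{-4}r^{4+1/\sigma}.$$
Given a radius $\bar r$, we use Ermakov's weights [9]:
$$m=\Big(\frac{4\sigma+1}{\bar r^{2}}\Big)^{\frac1{2\sigma}},\qquad w_j\propto\big(1-(j/m)^{2\sigma}\big)_+,\qquad 2\sum_jw_j^2=1,\qquad T_S=\sum_jw_j(x_{Sj}^2-1).\tag{4}$$
Theorems 2 and 3 concern small noise, in the sense that
$$\varepsilon^2s^{2\sigma}(\log n)^{2\sigma+1}\to0.\tag{5}$$

### 3.1 Bounded $s$

**Theorem 2.** *Let $s$ be fixed, $0\le\delta<1/2$, and let (5) hold. Suppose that $k-(t-1)J=n^{\delta_t+o(1)}$ for $t=1,\dots,s$. Define $\bar r$ by*
$$a(\bar r)=\sqrt{\log n}\ \min_{1\le t\le s}t^{-1/2}\varphi(\delta_t/t).$$

(1) *If $\limsup r/\bar r<1$, then $\gamma_n(r)\to1$.*

(2) *If $\liminf r/\bar r>1$, then $\gamma_n(r)\to0$. It suffices to use the statistics $T_S$ with $|S|$ equal to the minimizing $t$.*

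The case $J=k$ gives the constant $\varphi(\delta)$ of [10]. For $J=k-1$ the constant is $\min(\varphi(\delta),1)$. Thus a single coincidence among the $k$ shapes lowers the constant exactly when $\delta<3/2-\sqrt2$.

### 3.2 Growing $s$

**Theorem 3.** *Let $s\to\infty$, $\log n=o(s\ell)$, and let (5) hold. Define $\bar r$ by*
$$a^2(\bar r)=\frac{2J'\log(n/s)}{k},\qquad J'=\begin{cases}J,&\text{if }0\le\delta<2/3,\\ J-1,&\text{if }2/3<\delta<1\text{ and }J\ge2.\end{cases}$$
*In either case:*

(1) *If $\limsup r/\bar r<1$, then $\gamma_n(r)\to1$.*

(2) *If $\liminf r/\bar r>1$, then $\gamma_n(r)\to0$. It suffices to scan the statistics $T_S$ and, for bounded $J$ and $\delta>2/3$, the statistics (17).*

The condition $\log n=o(s\ell)$ says that $\bar r=o(r^{\rm inc})$, and it is automatic for $\delta<1/2$. For bounded $J$ the constant jumps at $\delta=2/3$. Beyond this point the signals must nearly cancel in the sum over all channels. The least favourable shapes then form a regular simplex, which spans only $J-1$ dimensions.

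### 3.3 Larger noise

**Theorem 4.** *Let $s=n^{\beta+o(1)}$ and $\varepsilon^{-1/\sigma}=n^{\mu+o(1)}$, with $0<\mu<\beta$. Assume $\mu>2\delta-1$ if $J\ge2$, and $\mu>4\delta-2$ if $J=1$. Set*
$$\bar r=\varepsilon\,\varphi\Big(\frac{\beta-\mu}{1-\mu}\Big)\sqrt{(1-\mu)\log n}.$$

(1) *If $\limsup r/\bar r<1$, then $\gamma_n(r)\to1$.*

(2) *If $\liminf r/\bar r>1$, then $\gamma_n(r)\to0$. It suffices to count, for each direction in a finite net, the channels with a large projection on that direction.*

With $m=\varepsilon^{-1/\sigma}$, this is the threshold for a *known* shape present in $s/m$ out of $n/m$ channels. In this zone, ignorance of the shape divides both counts by $m$.

**Remark 3.1.** Outside the zones of Theorems 2–4 we obtain rates only. The scans are exhaustive searches, and we make no claim about computationally efficient tests.

## 4 Proofs of Theorem 1 and its corollaries

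We first reduce Theorem 1 to Proposition 1. Each summand $Q$ of $R^{\rm inc},R^{\rm sum},R^{\rm scan}$ satisfies $Q(m)\le Q(Km)\le KQ(m)$ for $K\ge1$. Hence $r^2=\varepsilon^2Q(r^{-1/\sigma})$ has a unique root. The root for a sum is of the order of the sum of the roots, and the root for a minimum is the minimum of the roots.

For the logarithmic term of $R^{\rm scan}$, the ratio $z=r^2/\varepsilon^2$ solves $z=\log(2+Yz^{-1/(2\sigma)})$ with $Y=n\varepsilon^{-1/\sigma}/s^2$. Since $z\ge\log2$, we get $z\le C\log(2+Y)$, and substituting back gives $z\asymp\log(2+Y)$. The other roots are explicit. Therefore
$$(r^*)^2\asymp\varepsilon^2R(m),\qquad m=\lfloor (r^*)^{-1/\sigma}\rfloor .$$

If $r=o(r^*)$, all functions $rm^{-1/2}\sum_{j\le m}\pm\phi_j$ lie in $F(r)$. If $r/r^*\to\infty$, every $f\in F(r)$ satisfies $\sum_{j\le m}(f,\phi_j)^2\ge r^2-m^{-2\sigma}\sim r^2$, and projection does not increase the number of shapes. So Proposition 1 gives Theorem 1.

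For the sets of [12], use two facts from that paper. By its (23)–(24), there are $m$ orthonormal functions whose $\pm$ combinations of $L_2$-norm $Cr$ lie in the set when $rm^\sigma$ is small. By its (44), the projection on step functions with $m$ steps has norm at least $C_1r-C_2m^{-\sigma}$ on the set.

In Corollary 1, the dimension $m=(\varepsilon^4s^{-1}\log n)^{-1/(4\sigma+1)}$ is at least $s\log n$. For such $m$ the first term of $R^{\rm scan}$ dominates, so the first term of $r^{\rm scan}$ dominates. The same is true of $r^{\rm inc}$, because $\varepsilon^2\ell^{2\sigma+1}=O(1)$. Since $\log(1+n/s)\asymp\log n$, the corollary follows.

### 4.1 Lower bounds

For a prior $\pi$ with mixture $P_\pi$ and $L=dP_\pi/dP_0$, the minimax sum of errors is at least
$$\pi(\text{alternative})-\tfrac12E_0|L-1|.\tag{6}$$

**Lemma 4.1.** *Let $S,S'$ be independent uniform $u$-subsets of $\{1,\dots,N\}$. Put $H=|S\cap S'|$, $\nu=u^2/N$ and $V=\zeta_1+\dots+\zeta_H$. Here the $\zeta_i$ are i.i.d. and independent of $H$, and either $\zeta_i\equiv1$ (case $\iota=1$) or $|\zeta_i|\le1$, $E\zeta_i=0$ (case $\iota=0$). Let a random variable $G$ satisfy*
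$$0\le G\le\min\Big\{\kappa V^2,\ \tfrac1{32}|V|\log(1+|V|/\nu)\Big\}.$$
*If $\iota=1$ and $\nu>1$, assume also $\kappa\nu^2\le1$. Then, with an absolute constant $C$,*
$$Ee^G\le1+C(\nu+\iota\nu^2)(e^\kappa-1).$$

*Proof.* We have
$$P(H\ge t)\le E\binom Ht=\binom ut^2\Big/\binom Nt\le\frac{\nu^t}{t!}.\tag{7}$$
Let $\nu\le1$. The event $H=1$ contributes at most $\nu(e^\kappa-1)$ to $E(e^G-1)$. On $H=t\ge2$ we have $e^G-1\le Ge^G\le\kappa t^2(2t/\nu)^{t/2}$. These events contribute at most $\nu\kappa\sum_t t^2(2t)^{t/2}/t!\le C\nu\kappa$.

Let $\nu>1$. Then $E(e^G-1)\le\kappa(EV^4\,Ee^{2G})^{1/2}$. By (7), $EV^4\le3EH^2\le C\nu^2$ if $\iota=0$, and $EV^4\le C\nu^4$ if $\iota=1$. It remains to bound $Ee^{2G}$.

By (7), $E(1+y)^H\le e^{\nu y}$ for $y\ge0$. Hence $\pm V$ (for $\iota=0$) and $H-\nu$ have moment generating functions at most $\exp(\nu(e^\lambda-1-\lambda))$, $\lambda\ge0$. Put $Y=|V|$ if $\iota=0$ and $Y=(H-\nu)_+$ if $\iota=1$. Chernoff's bound gives
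$$P(Y\ge y)\le2e^{-\Psi(y)},\qquad\Psi(y)=\tfrac y2\log(1+y/\nu),$$
so $Ee^{\Psi(Y)/2}\le3$. If $\iota=1$ and $H\le2\nu$, then $2G\le8$. In all other cases $|V|\le2Y$, which gives $2G\le\Psi(Y)/2$. □

*One block.* Among $N$ channels choose a uniform $u$-subset $S$, and draw $\theta$ uniformly from $\{\pm\sqrt{\rho/m}\}^m$. In the channels of $S$ put $\theta$ (case $\iota=1$), or $\pm\theta$ with independent fair signs (case $\iota=0$). With $V$ as in Lemma 4.1,
$$E_0L^2=E\cosh^m(\rho V/m)\le Ee^{g(|V|)},\qquad g(t)=\min(\rho^2t^2/m,\ \rho t).$$
For integer $t$ we have $g(t)\le\kappa t^2$ with $\kappa=g(1)$. Set
$$y=\sqrt{m/\nu},\qquad R_0=\max\Big\{\sqrt{m\log(1+N/u)/u},\ \log(1+y)\Big\}.$$
We claim that, for $c\le1$,
$$\rho\le cR_0\quad\Longrightarrow\quad g(t)\le ct\log(1+t/\nu),\quad0\le t\le u.\tag{8}$$
If the first term of $R_0$ is the larger, then $g(t)/t\le c(t/u)\log(1+u/\nu)$, and concavity gives (8). Otherwise $\rho\le y$, so $t_0=m/\rho$ satisfies $t_0/\nu\ge y$. Then
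$$g(t)/t=\rho\min(t/t_0,1)\le c\min(t/t_0,1)\log(1+t_0/\nu)\le c\log(1+t/\nu).$$

*The prior.* We use $B$ independent copies of this construction on disjoint blocks of channels, with $\iota=1$ for $J=1$ and $\iota=0$ for $J\ge2$. If $J=1$ or $k>n/4$, take $B=1$, $N=n$, $u=k$. Otherwise take
$$B=\lfloor J/2\rfloor,\qquad N=\lfloor n/B\rfloor,\qquad u=\lceil k/B\rceil\le N.$$
The prior is supported on the alternative, and $B\nu\asymp k^2/n$.

We check that $R\le CR_0$. Put $y_0=\sqrt{mn}/k$. Then $y_0\le Cy$, $R^{\rm inc}\le2y_0$ and $R^{\rm sum}\le y_0^2$.

- If $y_0\le1$, then $R\le2y_0\le C\log(1+y)$.
- If $y_0>1$ and $J=1$, then $y=y_0$ and $R^{\rm scan}\le CR_0$.
- If $J\ge2$ and either $k>n/4$ or $J>n/k$, then $R\le2y_0\le C\sqrt{m/u}$.
- In the remaining case $u\asymp s$, $N/u\asymp n/k$ and $y^2\asymp Jy_0^2$. Also $n/s\le(n/k)^2$ and $mn/s^2\le(Jy_0^2)^2$. Hence $R^{\rm scan}\le CR_0$.

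Now let $\rho\le cR$ with $c$ small. By (8), $G=g(|V|)$ satisfies the bound required in Lemma 4.1.

For $J\ge2$, the inequality $\rho\le cR^{\rm inc}$ gives $\kappa\le2c\ell$, so $e^\kappa-1\le2cn/k^2$. For $J=1$ and $\nu\le1$, (8) at $t=1$ gives $e^\kappa-1\le Cc/\nu$. For $J=1$ and $\nu>1$, the inequality $\rho\le cR^{\rm sum}$ gives $\kappa\nu^2\le c^2$.

In every case the second moment for one block is at most $1+Cc/B$. For the whole prior it is at most $e^{Cc}$, and (6) proves the lower bound. □

### 4.2 Upper bounds

Let $Q$ be chi-square with $m$ degrees of freedom and noncentrality $\lambda$, and let $z\ge1$. The test
$$Q>m+2\sqrt{mz}+2z\tag{9}$$
has level at most $e^{-z}$ [16]. Since $EQ=m+\lambda$ and $\operatorname{Var}Q=2m+4\lambda$, its type II error is at most $\alpha/2$ when $\lambda\ge C_\alpha(\sqrt{mz}+z)$.

We also count exceedances, as in higher criticism [8].

**Lemma 4.2.** *Let $Z$ be a sum of $n$ independent indicators, each of mean $p_0$ under the null. Under the alternative, let all means be at least $p_0$, and let $t$ of them be at least $p_1\ge2p_0$. Put*
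$$D=\frac{(tp_1)^2}{np_0+tp_1}.$$
*The test $Z>np_0+tp_1/4$ has type I error at most $e^{-D/32}$ and type II error at most $16/D$.*

*Proof.* The first bound is Bernstein's inequality. For the second, stochastic ordering lets us assume that the means equal $p_0$ and $p_1$. Then $EZ\ge np_0+tp_1/2$ and $\operatorname{Var}Z\le np_0+tp_1$, and Chebyshev's inequality applies. □

Let $K=K(\alpha)$ be large.

(a) *Rate $R^{\rm sum}$, $J=1$.* Apply (9) with $z=K$ to $|\mathbf x_{\{1,\dots,n\}}|^2$. Its noncentrality is at least $k^2\rho/n$.

(b) *Rate $R^{\rm inc}$.* If $k^2\ge n$, apply (9) in dimension $mn$, with $z=K$, to $\sum_i|\mathbf x_i|^2$. Its noncentrality is at least $k\rho$.

If $k^2<n$ and $k\le K$, apply (9) to every $|\mathbf x_i|^2$ with $z=\log(Kn)\le C_\alpha\ell$.

If $k^2<n$ and $k>K$, count the channels satisfying (9) with $z=\log(Kn/k^2)\le C_\alpha\ell$. Lemma 4.2 applies with $t=k$, $p_1=1/2$ and $D\ge K/8$.

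(c) *Rate $R^{\rm scan}$, $s\le Km$.* Apply (9) to every $|\mathbf x_S|^2$ with $|S|=s$, taking $z=s\log(en/s)+K$. One of these has noncentrality at least $s\rho$. This suffices, since $\log(en/s)\le C_\alpha\log(2+mn/s^2)$ here.

(d) *Rate $R^{\rm scan}$, $s>Km$.* Take a $1/2$-net of the unit sphere with at most $5^m$ points. For each $\mathbf e$ in the net, apply Lemma 4.2 with $t=s$ and $p_1=1/2$ to the events
$$|(\mathbf x_i,\mathbf e)|>\tau,\qquad\tau^2=2\log\big(K(2+mn/s^2)\big).$$
Here $p_0\le e^{-\tau^2/2}\le\min(1/4,\ s^2/(Kmn))$, so $D\ge Km/8$. The total level is at most $5^me^{-Km/256}$. If $\rho\ge4\tau^2$, some $\mathbf e$ has $(\theta_i,\mathbf e)\ge\tau$ in $s$ channels, as required.

This proves Proposition 1 and Theorem 1. □

For Corollary 2, note that $(r^{\rm scan})^{-1/\sigma}$ lies in an interval $[n^c,n^C]$, and that the constants in the reduction are uniform over $\sigma\in[\sigma_0,\sigma_1]$. Run (c) and (d), with $K=1000$, for all $s\le n$ and all powers of two $m$ in this interval. In (c) take $z=4s\log(en/s)$. Since $s\log(en/s)\ge\log n$, each of these $O(n\log n)$ tests has level at most $\max(n^{-3},e^{-m})$. The test with the true $s$ and $m\asymp(r^{\rm scan})^{-1/\sigma}$ has uniformly vanishing type II error. □

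## 5 Proofs of Theorems 2–4

It suffices to take $r=(1-\eta)\bar r$ in the lower bounds and $r=(1+\eta)\bar r$ in the upper bounds, with $\eta\in(0,1/2)$ fixed. Passing to subsequences, we assume that $J$ is constant or tends to infinity.

We use two properties of $\varphi$. First, if $0\le\delta<1/2$ and $0<b<\varphi(\delta)$, there is $p\in(1,2]$ with
$$1-p(1-\delta)+p(p-1)b^2/2<0.\tag{10}$$
Take $p=2$ for $\delta\ge1/4$, $p=(1-\sqrt\delta)^{-1}$ for $0<\delta<1/4$, and $p$ close to $1$ for $\delta=0$.

Second, if $0<\delta<1/2$ and $b>\varphi(\delta)$, there is $\tau>0$ such that
$$y:=\delta-(\tau-b)_+^2/2>0,\qquad2y>1-\tau^2/2.\tag{11}$$
Take $\tau=\sqrt2$ for $\delta\le1/4$, and $\tau=2\varphi(\delta)$ otherwise.

In Theorems 2 and 3 put $\bar a=a(\bar r)$. Then $\bar a^2\asymp s^{-1}\log n$, and (5) means that the $m$ of (4) satisfies $m/(s\log n)\to\infty$. Let
$$v_j^*=\frac{2\sigma+1}{2\sigma}\,\frac{\bar r^2}{\varepsilon^2m}\big(1-(j/m)^{2\sigma}\big)_+ .$$
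Riemann sums give
$$\varepsilon^2\sum v_j^*\sim\bar r^2,\qquad\varepsilon^2\sum j^{2\sigma}v_j^*\to1,\qquad\tfrac12\sum(v_j^*)^2\sim\bar a^2,\qquad s\max_jv_j^*\to0.\tag{12}$$

### 5.1 Lower bounds

Confining each shape to its own block, as in Section 4.1, would lose the constant. We instead spread each group of signals over all $n$ channels and let later groups overwrite earlier ones. The standard hybrid argument then reduces the problem to one group.

**Lemma 5.1.** *Draw collections $(\theta_i^{(l)})_{i\le n}$ independently from priors $\pi_l$, $l=1,\dots,B$. Let $\theta_i$ be the last nonzero vector among $\theta_i^{(1)},\dots,\theta_i^{(B)}$, or zero if there is none. The law $\pi$ of $(\theta_i)$ satisfies*
$$\|P_\pi-P_0\|_1\le\sum_l\|P_{\pi_l}-P_0\|_1 .$$

*Proof.* Let the Markov kernel $\mathcal K_l$ draw a collection from $\pi_l$ and replace the data in its active channels by its signals plus fresh noise. Then $P_0\mathcal K_l=P_{\pi_l}$ and $P_\pi=P_0\mathcal K_1\cdots\mathcal K_B$. Hence
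$$P_\pi-P_0=\sum_l(P_{\pi_l}-P_0)\mathcal K_{l+1}\cdots\mathcal K_B,$$
and Markov kernels contract the norm. □

We shall also truncate. If $0\le\tilde L\le L$ and $\Delta=1-E_0\tilde L$, then $E_0|L-1|\le\Delta+(E_0\tilde L^2-1+2\Delta)^{1/2}$. For $B\le n$ identically distributed groups it is therefore enough to prove, for one group,
$$\Delta=o(n^{-2}),\qquad E_0\tilde L^2\le1+o(B^{-2}).\tag{13}$$

In Theorems 2 and 3 we use Gaussian signals. Put $v=(1-\eta)v^*$ and $a_v^2=\frac12\sum v_j^2\sim(1-\eta)^2\bar a^2$. By (12) and Bernstein's inequality, a vector $\vartheta\sim N(0,\operatorname{diag}v)$ satisfies $\varepsilon\sum\vartheta_j\phi_j\in F(r)$ with probability at least $1-e^{-cm}=1-o(1/n)$. So any $J$ such vectors are all admissible with probability tending to one.

Let $A$ be an $n\times d$ matrix with $O(s)$ nonzero rows, all of unit length. Put $\theta_i=\sum_lA_{il}\vartheta^{(l)}$, with independent copies $\vartheta^{(l)}$ of $\vartheta$. The columns $(x_{ij})_i$ are then independent $N(0,I_n+v_jAA^\top)$. Let $L_A$ be the likelihood ratio and $\lambda_l$ the eigenvalues of $A^\top A$. Gaussian integration and the last relation in (12) give, for fixed $p\in(1,2]$,
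$$E_0L_A^p=\prod_{j,l}(1+v_j\lambda_l)^{-\frac{p-1}2}\big(1-(p-1)v_j\lambda_l\big)^{-\frac12}
=\exp\Big(\frac{p(p-1)+o(1)}{2}\,a_v^2\|A^\top A\|_F^2\Big).\tag{14}$$
Similarly, with $M=A^\top A'$,
$$E_0L_AL_{A'}=\prod_j\det(I_d-v_j^2MM^\top)^{-1/2}\le\exp(2a_v^2\|M\|_F^2).\tag{15}$$
If $A_I$ keeps only the rows in a set $I$, then $E_0(L_A\mid\mathbf x_i,\ i\in I)=L_{A_I}$.

#### 5.1.1 Lower bound for Theorem 2

Take $J$ groups, of which $k-(s-1)J$ have size $s$ and the rest have size $s-1$. For a group of size $u$, let $d=1$ and let $A$ be the indicator of a uniform $u$-set $S$; write $L_S=L_A$. The sizes add up to $k$. Since $k^2/n\to0$, the groups are disjoint with probability tending to one, so the prior of Lemma 5.1 concentrates on the alternative.

For one group, $L=\binom nu^{-1}\sum_SL_S$ is a $U$-statistic. Its Hoeffding decomposition is
$$L-1=\sum_{t=1}^u\binom ut\binom nt^{-1}\sum_{|I|=t}h_I,\qquad h_I=\sum_{I'\subset I}(-1)^{|I\setminus I'|}L_{I'} .$$
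Each $h_I$ has mean zero in every argument, and $\|h_I\|_p\le2^t\|L_I\|_p$.

For martingale differences and $1\le p\le2$, one has $E|\sum Y_i|^p\le2\sum E|Y_i|^p$ [1]. Apply this $t$ times, grouping the sets $I$ by their largest element, then by the next, and so on. This gives $E_0|\sum_Ih_I|^p\le2^t\binom ntE_0|h_I|^p$.

For each $t$, choose $b<\varphi(\delta_t/t)$ such that $ta_v^2\le b^2\log n$ for large $n$. Take $p$ from (10), with $\delta_t/t$ in place of $\delta$. At most $k-(t-1)J$ groups have size at least $t$. By (14), the $L_1$-norms of their terms of order $t$ add up to at most
$$n^{\delta_t-t(p-1)/p+t(p-1)b^2/2+o(1)}.$$
Up to $o(1)$, the exponent is $t/p$ times the left side of (10), so it is negative. Lemma 5.1 and (6) complete the proof. □

#### 5.1.2 Lower bound for Theorem 3

*The prior.* If $\delta<2/3$, put $q=d=1$ and $\iota=1$, and let the nonzero rows of $A$ equal $1$.

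If $\delta>2/3$, put $\iota=0$ and $d=q-1$. Here $q=J$ if $J$ is constant, and $q$ is a large constant otherwise. Let the nonzero rows of $A$ be independent and uniform on the $q$ vertices of a regular simplex inscribed in the unit sphere of $\mathbb R^d$. They have mean zero and covariance $I_d/d$.

In both cases take $B=\lfloor J/q\rfloor$ groups, each supported on a uniform set $S$ of size $u=\lceil(1+\eta/2)k/B\rceil\asymp s$. At most $J$ shapes occur. The expected number of channels lost by overwriting is $O(k^2/n)=o(k)$, so the prior concentrates on the alternative.

The choice of $q$ ensures $Bd\ge(1-\eta/2)J'$ for large $n$. Hence, eventually,
$$\frac{a_v^2u}{2d}\le(1-\eta)\Lambda,\qquad\Lambda=\log(n/u)\asymp\log n.\tag{16}$$

*Truncation.* Following [4], we truncate on all large subsets of $S$. Put $\omega=1/(256d^3)$. Let $\Gamma_A$ be the event that $\|A^\top A\|_{\rm op}\le(1+u^{-1/4})u/d$ and
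$$L_{A_I}\le e^{(1-\eta/2)|I|\Lambda}\quad\text{for all }I\subset S,\ |I|>\omega u .$$
Let $\tilde L$ be the average of $L_A\mathbf 1_{\Gamma_A}$ over $A$.

The bound on $A^\top A$ is automatic for $\delta<2/3$. For $\delta>2/3$, the condition $\log n=o(s\ell)$ gives $u\ge n^{1/3}$. By Hoeffding's inequality the bound then fails with probability $o(n^{-2})$.

When the bound holds, $\|A_I^\top A_I\|_F^2\le(1+o(1))|I|u/d$. Write $P_A$ for the law of the data given $A$. Markov's inequality, (14) with $p=1+\eta/4$, and (16) give
$$P_A\big(L_{A_I}>e^{(1-\eta/2)|I|\Lambda}\big)\le e^{-(p-1)(1-\eta/2)|I|\Lambda}E_0L_{A_I}^p\le e^{-\eta^2|I|\Lambda/16}.$$
There are at most $2^u$ sets $I$, and $u\to\infty$. Thus $\Delta=o(n^{-2})$.

*Large overlaps.* Take independent $A,A'$, and put $I=S\cap S'$, $H=|I|$ and $\nu=u^2/n$. Suppose that $H=t>\omega u$. Integrating out the channels outside $I$ gives
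$$E_0L_AL_{A'}\mathbf 1_{\Gamma_A}\le E_0L_{A_I}L_{A'_I}\mathbf 1\{L_{A_I}\le e^{(1-\eta/2)t\Lambda}\}\le e^{(1-\eta/2)t\Lambda}.$$
By (7), $P(H=t)\le(e/\omega)^te^{-t\Lambda}$. These overlaps therefore contribute $o(n^{-2})$ to $E_0\tilde L^2$.

*Small overlaps.* Put $\kappa=2d^2a_v^2$. By (15) and convexity, the overlaps $H\le\omega u$ contribute at most
$$d^{-2}\sum_{l,l'}Ee^{G_{ll'}},\qquad G_{ll'}=\kappa M_{ll'}^2\mathbf 1_{H\le\omega u}.$$
Each $M_{ll'}$ is a sum $V$ as in Lemma 4.1. By (16), for large $n$,
$$\kappa\omega u\le\Lambda/64\le\tfrac1{32}\log(1+\omega u/\nu).$$
Concavity then gives the bound on $G_{ll'}$ required in that lemma.

Since $\kappa=o(\ell)$, we have $e^\kappa-1=o(n/k^2)$, so $B^2\nu(e^\kappa-1)\to0$. If $\iota=1$ and $\nu>1$, then also $B^2\nu^2\kappa=O(k^3n^{-2}\log n)\to0$. Lemma 4.1 now yields (13). □

#### 5.1.3 Lower bound for Theorem 4

Put $\delta'=(\beta-\mu)/(1-\mu)$. For every $J$ the assumptions imply $\mu>2\delta-1$, so $\delta<1$ and $0<\delta'<1/2$. Let
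$$m=\lfloor\bar r^{-1/\sigma}\rfloor=n^{\mu+o(1)},\qquad\rho=r^2/\varepsilon^2=b^2(1-\mu)\log n,\qquad b=(1-\eta)\varphi(\delta').$$
Take $B=1$, $\iota=1$ if $J=1$, and $B=\lfloor J/2\rfloor$, $\iota=0$ otherwise.

In one group, draw $\theta$ uniformly from $\{\pm\sqrt{\rho/m}\}^m$. Activate each channel independently with probability $h=2k/(nB)=n^{\beta-1+o(1)}$. An active channel receives $\theta$ if $\iota=1$, and $\pm\theta$ with a fair sign if $\iota=0$. After overwriting, the number of active channels is binomial with mean $(2+o(1))k$. So the prior concentrates on the alternative.

Given $\theta$, the likelihood ratio is $L_\theta=\prod_i(1+h(Z_i-1))$, where $Z_i$ is the likelihood ratio of an active channel. We have $E_0Z_i^p\le e^{p(p-1)\rho/2}$. Take $p$ from (10) for $\delta'$. The inequality $(1+y)^p\le1+py+2|y|^p$, $y\ge-1$, gives
$$\log E_0L_\theta^p\le4nh^pe^{p(p-1)\rho/2}=m\,n^{(1-\mu)[1-p(1-\delta')+p(p-1)b^2/2]+o(1)}\le mn^{-c}.$$
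Truncate on the event $L_\theta\le\exp(m/(4\rho^2))$. Markov's inequality gives
$$\Delta\le\exp\big(mn^{-c}-(p-1)m/(4\rho^2)\big)=o(n^{-2}).$$

Let $U=(\theta,\theta')$ for an independent copy $\theta'$, and put $\nu=nh^2$. Then $Ee^{\lambda U}\le e^{\lambda^2\rho^2/(2m)}$, so the event $|U|>1$ contributes at most $2e^{-m/(4\rho^2)}$ to $E_0\tilde L^2$.

For $|U|\le1$ we have $e^U-1\le U+U^2$ and $\cosh U-1\le U^2$. Hence $E_0L_\theta L_{\theta'}\le e^{\nu(\iota U+U^2)}$. By Cauchy–Schwarz and the sub-Gaussian bound,
$$Ee^{\nu(\iota U+U^2)}\le e^{\iota\nu^2\rho^2/m}(1-4\nu\rho^2/m)^{-1/4}.$$
Here $B^2\nu\rho^2/m=n^{2\delta-1-\mu+o(1)}\to0$. For $J=1$, also $\nu^2\rho^2/m=n^{4\delta-2-\mu+o(1)}\to0$. This proves (13). □

### 5.2 Upper bounds

**Lemma 5.2.** *Let $T=\sum w_j((\xi_j+\vartheta_j)^2-1)$, with i.i.d. standard normal $\xi_j$, $w_j\ge0$ and $2\sum w_j^2=1$. Let $\Lambda\to\infty$ and $\sqrt\Lambda\max w_j\to0$, and fix $\tau,b>0$.*

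*If $\vartheta=0$, then $P(T>\tau\sqrt\Lambda)=e^{-\Lambda(\tau^2/2+o(1))}$.*

*Uniformly over $\vartheta$ with $ET\ge b\sqrt\Lambda$, this probability is at least $e^{-\Lambda((\tau-b)_+^2/2+o(1))}$, and it tends to one if $b>\tau$.*

*Proof.* The variable $T$ is stochastically increasing in each $|\vartheta_j|$. So we may assume $ET=b\sqrt\Lambda$, with $b=0$ in the first case. We have
$$\log Ee^{zT}=\sum_j\Big(-zw_j-\tfrac12\log(1-2zw_j)+\frac{zw_j\vartheta_j^2}{1-2zw_j}\Big).$$
Along any sequence of such $\vartheta$, this gives $\Lambda^{-1}\log Ee^{\lambda\sqrt\Lambda T}\to\lambda b+\lambda^2/2$ for every real $\lambda$. By the Gärtner–Ellis theorem [7], $T/\sqrt\Lambda$ satisfies the large deviation principle with speed $\Lambda$ and rate $(y-b)^2/2$. All the claims follow. □

In Theorems 2 and 3, any $f\in F(r)$ satisfies
$$\sum_j\big(1-(j/m)^{2\sigma}\big)_+(f,\phi_j)^2\ge r^2-m^{-2\sigma}\ge(1+\eta)^2\frac{4\sigma}{4\sigma+1}\bar r^2 .$$
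An average of signals from $F(r)$ with one shape again lies in $F(r)$. Together with (12), this shows that for large $n$
$$ET_S\ge(1+\eta)|S|\bar a\quad\text{whenever the channels of }S\text{ are active and share a shape.}$$
Since $\max w_j\asymp m^{-1/2}$, Lemma 5.2 applies whenever $\Lambda\to\infty$ and $\Lambda=O(s\log n)$.

#### 5.2.1 Upper bound for Theorem 2

Let $t$ attain the minimum, and put $\Lambda=\log n$.

Suppose first that $t=1$ and $\delta>1/4$. Take $b=(1+\eta)\varphi(\delta)$ and $\tau,y$ from (11), and count the events $T_{\{i\}}>\tau\sqrt\Lambda$. By Lemma 5.2, Lemma 4.2 applies with $np_0=n^{1-\tau^2/2+o(1)}$ and $kp_1=n^{y+o(1)}$. By (11), $D\to\infty$.

In all other cases $\delta_t/t\le1/4$, so $t\bar a=(\sqrt{2t}-\sqrt{2\delta_t})\sqrt\Lambda$. Put $b=(1+\eta)(\sqrt{2t}-\sqrt{2\delta_t})$, and choose $\tau>\sqrt{2t}$ with $\tau-b<\sqrt{2\delta_t}$. Reject if $\max_{|S|=t}T_S>\tau\sqrt\Lambda$. The level is at most $n^{t-\tau^2/2+o(1)}\to0$.

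Under the alternative there are at least $(k-(t-1)J)/t>0$ disjoint $t$-sets, each sharing a shape. Their statistics are independent. If $\delta_t=0$, then $b>\tau$ and one such set suffices. Otherwise the expected number of exceedances among them is at least $n^{\delta_t-(\tau-b)_+^2/2+o(1)}\to\infty$. □

#### 5.2.2 Upper bound for Theorem 3

Put $u=\lceil k/J'\rceil$ if $J$ is constant, and $u=s$ if $J\to\infty$. Let $\Lambda=u\log(n/u)$. Then $\log\binom nu\le(1+o(1))\Lambda$ and $u\bar a\ge(1-o(1))\sqrt{2\Lambda}$. By Lemma 5.2, the test
$$\max_{|S|=u}T_S>(1+\eta/2)\sqrt{2\Lambda}$$
has vanishing level and detects every alternative in which a shape occurs $u$ times. This completes the proof unless $J$ is constant and $\delta>2/3$.

In that case, each shape of a remaining alternative occurs fewer than $k/(J-1)$ times. So there are exactly $J$ shapes, and the set $S$ of active channels satisfies $k\le|S|\le2k$.

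Add the test $T_{\{1,\dots,n\}}>\sqrt{\log n}$. It detects the alternatives with $ET_{\{1,\dots,n\}}\ge2\sqrt{\log n}$. For the others, since $\delta>2/3$,
$$ET_S=\frac n{|S|}ET_{\{1,\dots,n\}}\le\frac{2n\sqrt{\log n}}{k}=o(k\bar a).$$

Finally, consider every family of disjoint nonempty sets $S_1,\dots,S_J$ whose union $S$ has size $k'\in[k,2k]$. Form
$$T^\circ=(J-1)^{-1/2}\Big(\sum_{l=1}^JT_{S_l}-T_S\Big).\tag{17}$$
The quantity $\sum_lx_{S_lj}^2-x_{Sj}^2$ is the squared norm of a projection of the $j$th column onto a subspace of dimension $J-1$. Hence $T^\circ$ has the form required in Lemma 5.2.

Put $\Lambda'=k'\log(n/k)$, and reject if some $T^\circ$ exceeds $(1+\eta/2)\sqrt{2\Lambda'}$. There are at most $(eJn/k)^{k'}=e^{(1+o(1))\Lambda'}$ families of size $k'$, so the level tends to zero. For the true partition into shapes,
$$ET^\circ\ge(1+\eta-o(1))\frac{k'\bar a}{\sqrt{J-1}}\ge(1+\eta-o(1))\sqrt{2\Lambda'} .$$
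Lemma 5.2 completes the proof. □

#### 5.2.3 Upper bound for Theorem 4

Keep $m=\lceil\varepsilon^{-1/\sigma}\rceil$ coefficients. Every active channel then has $|\theta_i|^2\ge r^2/\varepsilon^2-1$. Put $\Lambda=(1-\mu)\log n$ and $b=(1+\eta/2)\varphi(\delta')$, with $\delta'$ as in Section 5.1.3.

Take a sufficiently fine net of the unit sphere, with at most $e^{C(\eta)m}$ points. It contains an $\mathbf e$ such that $(\theta_i,\mathbf e)\ge b\sqrt\Lambda$ in $s$ channels.

Take $\tau,y$ from (11) for $\delta'$. For each point $\mathbf e$ of the net, apply Lemma 4.2 with $t=s$ to the events $|(\mathbf x_i,\mathbf e)|>\tau\sqrt\Lambda$. Since $n=me^{\Lambda(1+o(1))}$ and $s=me^{\Lambda(\delta'+o(1))}$, Gaussian tail estimates give
$$np_0=me^{\Lambda(1-\tau^2/2+o(1))},\qquad sp_1=me^{\Lambda(y+o(1))}.$$
By (11), $D/m\to\infty$. Both the total level $e^{C(\eta)m-D/32}$ and the type II error bound $16/D$ tend to zero. □
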